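# Exact Fairness for Large Independent Crowds in Incentivized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized online learning, a principal pays $N$ agents with private costs to pull $K$ unknown arms over $T$ slots. Each agent may be used in only a prescribed share of the slots. For fixed $K$ and equal shares with a fixed total, the mechanism of Wang, Gao and Huang has a fairness violation bound of order $N^{3/2}\sqrt T$. General packing algorithms avoid violation, but their welfare loss bound is of order $\sqrt{NT}$. We give a mechanism that is truthful in each slot and never violates fairness. When costs are independent across agents and arms and $K$ is fixed, its regret is $O(\sqrt T+N^{2/3}T^{1/3})$ for arbitrary shares, up to a $\log\log T$ factor. If in addition every share is at least $\alpha/N$, the regret is $\tilde O(\sqrt T+N/\alpha)$. No smoothness or non-degeneracy is assumed. Up to these logarithmic factors, the first rate is worst-case optimal, and so is the second for fixed $\alpha\le1/2$. Neither kind of independence can be dropped from the first result.

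## I. Introduction

### A. Background and Motivation

Wang, Gao and Huang [1] introduced incentivized online learning (IOL) for systems such as crowdsensing, where the learner must hire others to act. Their main theorem bounds the welfare regret, the fairness violation and the principal's deficit. They also show that a larger crowd supplies cheaper agents.

However, each new agent brings a new fairness constraint. With equal shares $\alpha/N$, their violation bound becomes linear in $T$ at $N=T^{1/3}$. Treating the shares as knapsack constraints removes the violation. Each agent's usage then fluctuates by about $\sqrt{\alpha T/N}$, and paying for each fluctuation separately costs $\sqrt{\alpha NT}$. This paper asks whether that cost is necessary.

### B. Main Results and Key Contributions

It is necessary for arbitrarily correlated costs, but not for independent costs. Two independent agents who sometimes win the same arm will also sometimes compete for it. Work can be moved between them in those slots, so most individual fluctuations cancel cheaply.

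- **Exact fairness.** For every cost distribution, our mechanism is truthful and individually rational in each slot. It respects all shares on every sample path, and the principal's expected deficit is $O(K\sqrt T)$.
- **A leading term free of $N$.** For independent costs and fixed $K$, the regret is $O(\sqrt T+N^{2/3}T^{1/3})$ up to a $\log\log T$ factor.
- **Power of crowd.** If, in addition, all shares are $\Omega(1/N)$, the regret is $\tilde O(\sqrt T+N)$.
- **Lower bounds.** Both rates are tight in $N$ and $T$, up to the stated logarithmic factors.

The table compares guarantees for shares $\alpha/N$, with $K$ and $\alpha\le1/2$ fixed.

| | Costs | Regret | Violation |
|---|---|---|---|
| [1], for $N\le T^{1/3}$ | arbitrary | $O(\sqrt{T\ln T})$ | $O(N^{3/2}\sqrt T)$ |
| [2], known rewards | arbitrary | $O(\sqrt{NT})$ | $0$ |
| Theorem 2(a) | arbitrary | $O(\sqrt{NT\ln\ln T})$ | $0$ |
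| **Theorem 3** | independent | $O(\sqrt{T\ln\ln T})+\tilde O(N)$ | $0$ |

Section II reviews related work. Sections III and IV give the model and the mechanism, Section V states the results, and Section VI concludes. All proofs are in the appendices.

## II. Related Works

### A. Learning under Long-Term Constraints

The closest algorithm is that of Kesselheim et al. [2]. For packing problems with capacities at least $B$ and at most $d$ resources per option, its competitive ratio is $1-O(\sqrt{(1+\log d)/B})$. This is optimal in general [3], [4], and $B=\alpha T/N$ gives the $\sqrt{NT}$ entry above. Bandits with knapsacks have a similar $1/\sqrt B$ relative loss [5], [6]. In the setting of the table, Theorem 3 reduces the loss per slot from order $1/\sqrt B$ to $\tilde O(1/\sqrt T+1/B)$.

Logarithmic or constant regret is known under smoothness [7], finitely many types [8] or non-degeneracy [9]. Those bounds have instance-dependent constants, and [7], [8] use the hindsight benchmark. Our bounds are uniform over independent distributions.

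The mechanisms of [10], [11] handle forward-looking agents, which we do not. Their bounds grow with the number of agents or constraints. A gap between independent and correlated buyers also appears in the sample complexity of posted prices [12]. We know of no earlier result of this kind for long-term quotas.

### B. Borrowed Ideas

From [2] we take the rule of solving a scaled program that contains the current request, its backward analysis, and its combination with VCG payments. Re-solving with the remaining budget is standard [13]. Our reward index combines MOSS [14] with an $O(\log\log T)$ update schedule [15].

The main new ingredient is Lemma 2. Its single-arm intuition is related to Border's constraints [16]. Its proof uses the classical link between inversions and distance from a sorted order [17], and we apply it by localization [18].

## III. System Model

We use the model of [1], with a known horizon $T\ge3$. Arm $k$ has i.i.d. rewards $r_k^t\in[0,1]$ with unknown mean $\bar r_k$, observed only when the arm is pulled. Agent $n$ privately observes its costs $c_{n,k}^t\in[0,1]$. The matrices $c^t$ are i.i.d. over time and independent of the rewards, and their distribution is unknown.

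**Definition 1.** Costs are *independent* if the $NK$ entries of $c^t$ are mutually independent. Their marginal distributions are arbitrary and may all differ.

The main theorem of [1] does not need this property, so we state it wherever it is used.

In each slot, the principal collects bids and proposes payments $y^t$ and an assignment $x^t\in\mathcal X$. Here $\mathcal X\subset\{0,1\}^{N\times K}$ is the set of matchings. An agent's payoff is its payment minus its cost, or zero if it declines.

Let $f_n(x)=\sum_kx_{n,k}$, and let $\phi_n\in[0,1]$ be the share of agent $n$. The benchmark is

$$S^*=\sup_{x(\cdot)}\Big\{\mathbb E\sum_{n,k}(\bar r_k-c_{n,k})x_{n,k}(c)\ :\ \mathbb Ef_n(x(c))\le\phi_n\ \ \forall n\Big\}.$$

The performance measures, from [1, Eqs. (5), (7), (11)], are

$$\mathtt{Reg}(T)=TS^*-\mathbb E\sum_{t,n,k}(\bar r_k-c^t_{n,k})x^t_{n,k},$$

$$\mathtt{Vio}(T)=\sum_n\mathbb E\Big(\sum_tf_n(x^t)-\phi_nT\Big)^+,\qquad \mathtt{Pro}(T)=\mathbb E\sum_t\Big(\sum_{n,k}r_k^tx^t_{n,k}-\sum_ny_n^t\Big).$$

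Throughout, $C$ is an absolute constant that may change between occurrences, and $\tilde O$ hides powers of $\ln T$.

## IV. Mechanism Design

### A. Estimated Reward

Let $J$ be the least integer with $(2/3)^J\ln T\le1$. Define

$$L=J+1,\qquad M=KL,\qquad \gamma_j=T^{-(2/3)^j},\qquad h_j=\lceil T\gamma_j\rceil\quad(0\le j\le J).$$

Then $L\ge2$ and $L=O(1+\ln\ln T)$. We call the numbers $h_j$ *checkpoints*.

The index $\hat r_k$ starts at 1. When arm $k$ has been pulled $h_j$ times, with empirical mean $\tilde r_{k,j}$, its index becomes

$$U_{k,j}=\min\Big\{1,\ \tilde r_{k,j}+\sqrt{\ln(1/\gamma_j)/h_j}\Big\}.$$

If several checkpoints coincide, the largest $j$ is used.

### B. Windows

Agent $n$ starts with quota $B_n=\lfloor\phi_nT\rfloor$, which decreases by one with each of its pulls. Time is divided into *windows*. A window that starts with $R\ge M$ slots remaining fixes the current indices $\hat r$ and sets

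$$\rho=B/R,\qquad m=\lfloor R/M\rfloor.$$

It ends after $m$ slots, or earlier if some arm reaches a checkpoint. If a window would start with $R<M$, no further assignments are made.

### C. Auction

Let $\hat c^1,\dots,\hat c^s\in[0,1]^{N\times K}$ be the bids in the first $s$ slots of the current window. In its $s$-th slot, the principal solves

$$W=\max_{z^1,\dots,z^s\in\mathcal X}\ \sum_{i\le s}\sum_{n,k}(\hat r_k-\hat c^i_{n,k})z^i_{n,k}\quad\text{s.t.}\quad\sum_{i\le s}f_n(z^i)\le\lfloor s\rho_n\rfloor\ \ \forall n.\tag{1}$$

This is an integral min-cost flow problem on the network source $\to n\to(n,i)\to(k,i)\to$ sink. To break ties symmetrically, each slot receives an independent uniform label in $[0,1]$. A fixed deterministic solver reads the slots in label order.

The *tentative assignment* is $z^s$. Let $W_{-n}$ be the value of (1) under the extra constraint $f_n(z^s)=0$. If agent $n$ has no quota left, its assignment is cancelled and it is paid nothing. Otherwise it is offered its part of $z^s$ and the payment

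$$y_n=\sum_k\hat c^s_{n,k}z^s_{n,k}+W-W_{-n}.\tag{2}$$

The mechanism needs no knowledge of whether costs are independent.

## V. Performance Analysis

### A. Performance of the Mechanism

**Theorem 1.** *In each slot, bidding truthfully and accepting the proposal maximizes an agent's payoff in that slot, whatever the others bid. This payoff is nonnegative. The payment for pulling arm $k$ lies in $[0,\hat r_k]$, and unassigned agents are paid zero.*

This is the incentive notion of [1]. As there, cumulative performance is evaluated under this truthful behavior.

**Theorem 2.** *For all shares and all cost distributions, $\sum_tf_n(x^t)\le\phi_nT$ for every agent on every sample path. Moreover,*

$$\mathtt{Vio}(T)=0,\qquad\mathtt{Pro}(T)\ge-CK\sqrt T.$$

*(a) For every cost distribution, $\mathtt{Reg}(T)\le CK\sqrt{NLT}$.*

*(b) If costs are independent, then*

$$\mathtt{Reg}(T)\le C\Big(K^{5/2}\sqrt{LT}+K^{5/3}(LN)^{2/3}T^{1/3}\Big).$$

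For fixed $K$, $N$ and positive shares, this improves the dependence on $T$ in all three bounds of [1, Theorem 2]. Part (b) also goes below the $\sqrt{NT}$ rate of the packing literature. Neither part depends on the smallest share.

### B. Power of Crowd

**Theorem 3.** *If costs are independent and $\phi_n\ge\alpha/N$ for all $n$, where $\alpha\in(0,1]$, then*

$$\mathtt{Reg}(T)\le C\Big(K^{5/2}\sqrt{LT}+\frac{K^3LN\ln^4T}{\alpha}\Big).$$

Let $S^\dagger$ be the second benchmark of [1], in which every cost takes its smallest possible value. The degradation is $\mathtt{Deg}(T)=\mathtt{Reg}(T)+T(S^\dagger-S^*)$.

**Corollary 1.** *In the setting of Theorem 3, fix $K$ and $\alpha$, and suppose that $S^\dagger-S^*=O(1/N)$. Then $N=\lceil\sqrt T\rceil$ gives $\mathtt{Deg}(T)=\tilde O(\sqrt T)$ and $\mathtt{Vio}(T)=0$.*

The extra hypothesis is the estimate used in the crowd analysis of [1]. There it yields degradation $O(T^{1-\beta})$ and violation $O(T^{(1+3\beta)/2})$ for $\beta<1/3$.

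### C. Lower Bounds

**Theorem 4.** *Let $\phi_n=\alpha/N$ with $4N/T\le\alpha\le1/2$. There is an absolute constant $c_0>0$ with the following property. In each case below, there is an instance on which every assignment rule has $\mathtt{Reg}(T)+\mathtt{Vio}(T)$ at least the stated amount, even if it knows all costs and rewards in advance.*

*(a) With independent costs: $c_0\big(\sqrt{\alpha T}+\min\{\sqrt{\alpha NT},\,N/\alpha\}\big)$.*

*(b) With costs independent across agents only, provided $256\,\alpha^{2K+1}T\le N$: $c_0\sqrt{\alpha NT}$.*

*(c) With costs independent across arms only: $c_0\sqrt{\alpha NT}$.*

Let $T\ge8N$. In part (a), $\alpha=1/2$ gives $\Omega(\sqrt T)$, and $\alpha=(N/T)^{1/3}$ gives $\Omega(N^{2/3}T^{1/3})$. For fixed $K$, Theorem 2(b) is therefore optimal in the worst case over shares, up to a factor $O(L^{2/3})$. For fixed $K$ and $\alpha\le1/2$, part (a) also matches Theorem 3 up to logarithms.

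Part (c) shows that Theorem 2(b) needs independence across agents. For fixed $K\ge2$ and large $T/N$, part (b) gives order $N^{(K+1)/(2K+1)}T^{K/(2K+1)}$. This exceeds the bound of Theorem 2(b) when, for example, $N=\sqrt T$. Thus independence across arms is needed too.

## VI. Conclusion

With independent costs and a fixed number of arms, exact fairness does not require the leading $\sqrt T$ term to grow with the crowd. Several questions remain open:

- Our regret and deficit bounds have larger powers of $K$ than those of [1], and they do not shrink with $\sum_n\phi_n$.
- Logarithmic gaps remain between our upper and lower bounds.
- We have no matching upper bound for costs that are independent across agents only.

The appendices are arranged as follows:

- Appendix A proves Theorem 1.
- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3, Corollary 1 and Theorem 4.
- Appendix D proves two lemmas on the effect of quota fluctuations.
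- Appendix E proves two concentration lemmas.

## Appendix A

**Proof of Theorem 1.** An agent with no quota receives zero under every bid. For any other agent $n$, the payoff from accepting is

$$\Big[W+\sum_k(\hat c^s_{n,k}-c^s_{n,k})z^s_{n,k}\Big]-W_{-n}.$$

The bracket is the objective of (1) at the selected solution, with the agent's current bid replaced by its true cost. Neither the feasible set nor $W_{-n}$ depends on this bid. A truthful bid therefore maximizes the payoff and gives $W-W_{-n}\ge0$. Declining gives zero.

If $n$ is unassigned, then $W=W_{-n}$. If $n$ is assigned arm $k$, deleting that edge shows $W_{-n}\ge W-(\hat r_k-\hat c^s_{n,k})$. Hence $0\le y_n\le\hat r_k$. $\square$

## Appendix B

**Proof of Theorem 2.** Step I defines a potential, Step II analyzes one window, and Step III sums over windows. Step IV treats fairness and profit.

**Step I:** Put $\kappa=\min(K,N)$. For $r\in[0,1]^K$ and $\rho\in\mathbb R^N$, define

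$$g(c,\lambda,r)=\max_{x\in\mathcal X}\sum_{n,k}(r_k-c_{n,k}-\lambda_n)x_{n,k},\qquad F(\rho;r)=\min_{\lambda\in[0,1]^N}\{\mathbb Eg(c,\lambda,r)+\lambda\cdot\rho\}.$$

We use three properties.

- **(P1)** $F$ is concave in $\rho$, and $F(\rho;r)-F(\rho';r')\le\|(\rho-\rho')^+\|_1+\|(r-r')^+\|_1$.
- **(P2)** $0\le F(\rho;r)\le\kappa$ for $\rho\ge0$. By weak duality, $F(\phi;\bar r)\ge S^*$.
- **(P3)** $F(\rho;r)=F(\rho^+;r)-\|(-\rho)^+\|_1$, because $\lambda_n=1$ is optimal whenever $\rho_n\le0$.

For $\rho\ge0$, let $s\hat F_s(\rho;r)$ be the value of (1) with rewards $r$ and i.i.d. cost matrices $c^1,\dots,c^s$. Flow integrality and LP duality give

$$\hat F_s(\rho;r)=\min_{\lambda\in[0,1]^N}\Big\{\frac1s\sum_{i\le s}g(c^i,\lambda,r)+\lambda\cdot\frac{\lfloor s\rho\rfloor}s\Big\}.\tag{3}$$

The restriction $\lambda_n\le1$ is harmless because all edge weights are at most 1.

**Definition 2.** Let $f^1,\dots,f^m$ be an adapted sequence in $\{0,1\}^N$, each with at most $K$ ones. Suppose that their one-step conditional means satisfy $\bar f^s\le\rho$, and that $f_n^s=0$ whenever $m\rho_n<1$. For any random interval $I\subseteq\{1,\dots,m\}$, we call

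$$\xi=\frac1m\sum_{s\in I}(f^s-\bar f^s)$$

an *$(m,\rho)$-noise*. We write $\eta_n=\xi_n/\rho_n$, with $0/0=0$.

**Step II:** Condition on the history at the start of a window, which fixes $R,B,\rho,m,\hat r$. Let $\tau\le m$ be the window's actual length. For the analysis, continue solving (1) with these parameters for all $m$ slots. Let $f^s$ be the usage vector of the $s$-th tentative assignment, and let $v^s\in[0,\kappa]$ be its welfare under $\hat r$.

Let $\mathcal G_s$ be generated by the unordered set of the first $s$ labelled cost matrices, together with the ordered later ones. Then $\mathcal G_s\subseteq\mathcal G_{s-1}$, and $(f^s,v^s)$ is $\mathcal G_{s-1}$-measurable. Given $\mathcal G_s$, the solution of (1) is fixed, and the current slot is uniform among its $s$ slots. Therefore

$$\bar f^s:=\mathbb E[f^s\mid\mathcal G_s]\le\rho,\qquad\mathbb E[v^s\mid\mathcal G_s]=\hat F_s(\rho;\hat r).$$

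Also, $f_n^s=0$ if $m\rho_n<1$. Reading time backward shows that $\xi=m^{-1}\sum_{s\le\tau}(f^s-\bar f^s)$ is an $(m,\rho)$-noise.

Let $\Upsilon$ be the number of cancelled assignments in the window. The next state is $R'=R-\tau\ge m$ and $B'=(B-\sum_{s\le\tau}f^s)^+$. Note that

$$B-\sum_{s\le\tau}f^s\ge R'\rho-m\xi.\tag{4}$$

By (P3), monotonicity and concavity,

$$\begin{aligned}R'F(B'/R';\bar r)-\Upsilon&\ge R'F(\rho-m\xi/R';\bar r)\\&\ge R'F(\rho;\bar r)-m\big[F(\rho;\bar r)-F(\rho-\xi;\bar r)\big].\end{aligned}$$

Set $D=\sum_k\max_j(\bar r_k-U_{k,j})^+$. By (P1), $F(\rho;\hat r)\ge F(\rho;\bar r)-D$. Consequently,

$$\sum_{s\le\tau}v^s-\Upsilon+R'F(B'/R';\bar r)\ge RF(B/R;\bar r)-\tau D-Z,\tag{5}$$

where

$$\begin{aligned}Z={}&\sum_{s\le m}\big[F(\rho;\hat r)-\hat F_s(\rho;\hat r)\big]^++\max_{i\le m}\Big|\sum_{s\le i}\big(v^s-\hat F_s(\rho;\hat r)\big)\Big|\\&+m\big[F(\rho;\bar r)-F(\rho-\xi;\bar r)\big]^+.\end{aligned}$$

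Always $Z\le3Km$. By Doob's inequality in reversed time, the middle term has mean at most $C\kappa\sqrt m$. Lemma 1 in Appendix D bounds the other two terms. Each function $\varepsilon$ in that lemma is decreasing and satisfies $\varepsilon(m)\ge\kappa/\sqrt m$. So whenever $\varepsilon$ applies,

$$\mathbb E[Z\mid\text{history at the window's start}]\le C\sum_{s\le m}\varepsilon(s).\tag{6}$$

**Step III:** We sum (5) over the windows $w$ and account for the remaining losses.

- A cancellation loses at most 1. Thus $\sum_{s\le\tau}v^s-\Upsilon$ is at most the implemented welfare under $\hat r$.
- By (P1) and (P2), the initial potential is at least $TS^*-\min(N,KT)$.
- The final potential is at most $\kappa\min(M,T)\le\kappa\sqrt{MT}$.
- By Lemma 4 in Appendix E, $T\,\mathbb ED\le CK\sqrt T$. Replacing indices by true means on the actual pulls costs at most another $CK\sqrt T$.

Hence

$$\mathtt{Reg}(T)\le\mathbb E\sum_wZ_w+CK\sqrt T+\kappa\sqrt{MT}+\min(N,KT).\tag{7}$$

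At most $KL=M$ windows end early, and each has $m_w\le T/M$. Every other window multiplies $R$ by at most $1-1/(2M)$. So there are at most $4M\ln T$ windows, and for $p\in\{1/3,1/2\}$,

$$\sum_wm_w^p\le(T/M)^p\Big(M+\sum_{i\ge0}e^{-pi/(2M)}\Big)\le CM^{1-p}T^p.\tag{8}$$

With $\varepsilon_1$, the right side of (6) is at most $C\sqrt{NKm}$. With $\varepsilon_2$, it is at most $C(K^2\sqrt m+KN^{2/3}m^{1/3})$. Substituting these into (7) and using (8) proves (a) and (b). The last term of (7) is absorbed because it is at most both $\sqrt{NKT}$ and $N^{2/3}(KT)^{1/3}$.

**Step IV:** The cancellation rule enforces every quota. By Theorem 1, each pull of arm $k$ earns the principal at least $\bar r_k-\hat r_k$ in conditional expectation. Lemma 4 then gives $\mathtt{Pro}(T)\ge-CK\sqrt T$. $\square$

## Appendix C

**Proof of Theorem 3.** Put $R_0=C_0MN\ln^4T/\alpha$ for a large absolute constant $C_0$. If $T<R_0$, the bound $\mathtt{Reg}(T)\le2KT$ suffices. Otherwise $N\le T$ and $\phi_nT\ge1$, so initially $\rho_n\ge\alpha/(2N)$.

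**Step I:** Call a window *regular* if $\min_n\rho_n\ge\alpha/(4N)$. By Lemma 3(c) and a union bound, with probability at least $1-T^{-2}$ every window satisfies $|\xi_n|\le C\ln T\sqrt{\rho_n/m}$ for all $n$.

On this event, consider a regular window with $R\ge R_0$. By (4), $R'\ge R/2$ and $m\le R/M$,

$$\frac{B_n'}{R'}\ge\rho_n\Big(1-\frac{C\ln T}{\sqrt{MR\rho_n}}\Big)\ge\rho_n\Big(1-\frac1{8M\ln T}\Big)$$

when $C_0$ is large enough. The product of at most $4M\ln T$ such factors is at least $1/2$. By induction, every window with $R\ge R_0$ is regular on this event.

**Step II:** For a regular window, (6) with $\varepsilon_3$ gives the bound $C(K^2\sqrt m+K^2N\ln^3T/\alpha)$. By (8) and the count of windows, these bounds sum to the claimed order.

The values $m_w$ sum to at most $2T$ over all windows, and to at most $2R_0$ over windows with $R<R_0$. Since $Z_w\le3Km_w$, irregular windows contribute at most $CK(R_0+1/T)$ in expectation. Now apply (7). $\square$

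**Proof of Corollary 1.** Theorem 3 gives $\mathtt{Deg}(T)=\tilde O(\sqrt T+N)+O(T/N)$. Substitute $N=\lceil\sqrt T\rceil$. $\square$

**Proof of Theorem 4.** Let all rewards equal 1, and put $p=\alpha/N$, so that $Tp\ge4$. An *available* agent has cost 0 on the first $d$ arms. All other costs equal 1.

A binomial variable $Y$ with variance $\sigma^2\ge1$ has fourth central moment at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|Y-\mathbb EY|\ge\sigma/2$, so

$$\mathbb E(Y-\mathbb EY)^+=\mathbb E(\mathbb EY-Y)^+\ge\sigma/4.\tag{9}$$

**Step I:** Take $d=1$, and let agent $n$ be available independently with probability $p/(1-(n-1)p)$. Choosing the first available agent uses each agent with probability $p$. Thus $S^*\ge\alpha$.

The number $Y$ of slots with an available agent is $\mathrm{Bin}(T,\alpha)$. On every sample path, welfare minus violation is at most $\min(Y,\alpha T)$. By (9), $\mathtt{Reg}(T)+\mathtt{Vio}(T)\ge\sqrt{\alpha T}/8$.

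**Step II:** Now let $N'\le N$ agents each be available with probability $p$, and let the others never be available. Serving as many available agents as possible is feasible for the benchmark.

Let $Y_n$ count the slots in which agent $n$ and fewer than $d$ others are available. In such a slot, failing to give $n$ a zero-cost arm loses one unit against that policy. These losses add over agents. Hence

$$\mathtt{Reg}(T)+\mathtt{Vio}(T)\ge\sum_{n\le N'}\mathbb E(Y_n-Tp)^+.$$

Suppose that, given that $n$ is available, at least $d$ others are available with probability at most $\beta\le1/(16\sqrt{Tp})$. Then $Y_n\sim\mathrm{Bin}(T,q)$ with $p(1-\beta)\le q\le p$, and its variance is at least $Tp/4$. By (9),

$$\mathtt{Reg}(T)+\mathtt{Vio}(T)\ge N'\big(\sqrt{Tp}/8-Tp\beta\big)\ge N'\sqrt{Tp}/16.\tag{10}$$

**Step III:** We apply (10) three times.

- For (a), take independent availabilities, $d=1$ and $N'=\min\{N,\lceil1/(16p\sqrt{Tp})\rceil\}$. We may use $\beta=(N'-1)p$. Then (10) is at least $\min\{\sqrt{\alpha NT},N/(16\alpha)\}/16$. Choose this instance or that of Step I, whichever has the larger bound.
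- For (b), take independent availabilities, $d=K$, $N'=N$ and $\beta=\alpha^K$.
- For (c), take mutually exclusive availabilities, $d=1$, $N'=N$ and $\beta=0$. Only one column of costs is random, so the columns are independent. $\square$

## Appendix D: Lemma 1 and Lemma 2

**Lemma 1.** *Let $m\le T$, $\rho\ge0$ and $r\in[0,1]^K$, and let $\xi$ be an $(m,\rho)$-noise. Then*

$$\mathbb E\big[F(\rho;r)-F(\rho-\xi;r)\big]^+\le C\varepsilon(m),\qquad\mathbb E\big[F(\rho;r)-\hat F_m(\rho;r)\big]^+\le C\varepsilon(m)$$

*for each of the following choices of $\varepsilon$:*

- *$\varepsilon_1(m)=\sqrt{NK/m}$, for every cost distribution;*
- *$\varepsilon_2(m)=K^2/\sqrt m+K(N/m)^{2/3}$, for independent costs;*
- *$\varepsilon_3(m)=K^2/\sqrt m+K^2N\ln^2T/(\alpha m)$, for independent costs with $N\le T$ and $\min_n\rho_n\ge\alpha/(4N)$, where $\alpha\in(0,1]$.*

**Proof of Lemma 1.** We suppress $r$. Both left sides are at most $K$, so for $\varepsilon_2$ and $\varepsilon_3$ we may assume $m\ge N$.

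**Step I:** Add an independent uniform variable on $[0,\zeta]$ to each cost in the definitions of $F$ and $\hat F_m$. This changes both by at most $K\zeta$ and preserves independence. The bounds below do not depend on $\zeta$. Letting $\zeta\to0$, we may therefore assume that the costs are nonnegative and bounded and have a joint density. Maximum-weight matchings are then almost surely unique.

Let $\lambda^*$ attain $F(\rho)$, and put $w_{n,k}=r_k-c_{n,k}-\lambda_n^*\le1$. Let $x^*$ be the maximum-weight matching for $w$, and put $u=\mathbb Ef(x^*)$.

The objective defining $F(\rho)$ has gradient $\rho-u$ at $\lambda^*$. If $u_n<\rho_n$, minimality forces $\lambda_n^*=0$. If $u_n>\rho_n$, it forces $\lambda^*_n=1$, which gives $u_n=0$, a contradiction. Hence

$$u\le\rho,\qquad\lambda_n^*(\rho_n-u_n)=0\quad\forall n.\tag{11}$$

For $\delta\in\mathcal D=[0,1]^N-\lambda^*$, define the gain from re-matching by

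$$\begin{aligned}\Delta(\delta)&=g(c,\lambda^*+\delta)-g(c,\lambda^*)+\delta\cdot f(x^*)\\&=\max_{x\in\mathcal X}\sum_{n,k}(w_{n,k}-\delta_n)(x_{n,k}-x^*_{n,k}).\end{aligned}$$

It lies in $[0,2K]$ and is $2K$-Lipschitz in the maximum norm. With $\bar\Delta=\mathbb E\Delta$, put

$$\Gamma(\xi)=\sup_{\delta\in\mathcal D}\Big\{\delta\cdot\xi-\delta\cdot(\rho-u)-\tfrac12\bar\Delta(\delta)\Big\}\ge0.\tag{12}$$

For independent costs, Lemma 2 below gives $\mathbb E\Gamma(\xi)\le C\varepsilon_2(m)$. Together with Lemma 3(c), it gives $\mathbb E\Gamma(\xi)\le C\varepsilon_3(m)$ whenever $N\le T$ and every positive $\rho_n$ is at least $\alpha/(8N)$.

**Step II:** We prove the first inequality. For $\varepsilon_1$, it follows from (P1) and Lemma 3(a). For the other cases, the definitions give

$$F(\rho)-F(\rho-\xi)=\lambda^*\cdot\xi+\sup_{\delta\in\mathcal D}\{\delta\cdot\xi-\delta\cdot(\rho-u)-\bar\Delta(\delta)\}\le\lambda^*\cdot\xi+\Gamma(\xi).$$

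By (11), $\sum_n\rho_n(\lambda_n^*)^2\le\sum_nu_n\le K$. Lemma 3(b) thus gives $\mathbb E|\lambda^*\cdot\xi|\le CK/\sqrt m$, which suffices.

**Step III:** We prove the second inequality. Replace $\rho$ by $\lfloor m\rho\rfloor/m$, and apply Step I to the new vector. This leaves $\hat F_m$ unchanged and lowers $F$ by at most $\min(N/m,K)\le\varepsilon(m)$. Each entry that stays positive is at least $1/m$ and at least half its old value.

Write $\hat{\mathbb E}$ for the average over the $m$ samples. Then $\xi'=\hat{\mathbb E}f(x^*)-u$ is an $(m,\rho)$-noise. By (3),

$$F-\hat F_m=(\mathbb E-\hat{\mathbb E})g(c,\lambda^*)+\sup_{\delta\in\mathcal D}\{\delta\cdot\xi'-\delta\cdot(\rho-u)-\hat{\mathbb E}\Delta(\delta)\}.$$

The first term has mean absolute value at most $\kappa/\sqrt m$. By (11), $\delta\cdot(\rho-u)\ge0$. So the supremum is at most $\|\xi'\|_1$, which settles the case of $\varepsilon_1$.

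The supremum is also at most $\Gamma(\xi')+\sup_\delta\{\frac12\bar\Delta(\delta)-\hat{\mathbb E}\Delta(\delta)\}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, each fixed $\delta$ satisfies

$$\mathbb E\exp\Big\{\frac m{2K}\Big(\tfrac12\bar\Delta(\delta)-\hat{\mathbb E}\Delta(\delta)\Big)\Big\}\le1.$$

The cube $\mathcal D$ has an $(N/m)$-net in the maximum norm with at most $(2m/N)^N$ points. Sum the exponential bound over the net, and then use Jensen's inequality and the Lipschitz property. This gives

$$\mathbb E\sup_\delta\Big\{\tfrac12\bar\Delta(\delta)-\hat{\mathbb E}\Delta(\delta)\Big\}\le\frac{CKN}m\ln\frac{2m}N.$$

The right side is at most $C\varepsilon_2(m)$ and at most $C\varepsilon_3(m)$. $\square$

The next lemma is the only place where independence is exploited. If a price change $\delta$ gains little from re-matching, it must nearly preserve the order of each arm's possible winners. Order-preserving changes are described by thresholds, whose fluctuations do not grow with $N$.

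**Lemma 2.** *In the setting of Step I above, suppose that costs are independent. Every $(m,\rho)$-noise satisfies*

$$\mathbb E\Gamma(\xi)\le C\Big(\frac{K^2}{\sqrt m}+\frac Nm+\min\Big\{\Big(\frac{KN}m\Big)^{2/3},\ K^2\,\mathbb E\|\eta\|_\infty^2\Big\}\Big).$$

**Proof of Lemma 2.** In Steps I–IV, both $\xi$ and $\delta\in\mathcal D$ are fixed, and probabilities refer to a fresh cost matrix. Put $X^2=\sum_n\rho_n\eta_n^2$.

**Step I:** We decompose by arms. Let $I_k$ be the agent matched to arm $k$ in $x^*$. Terms involving $I_k$ are zero when $k$ is unmatched. By (11), $0\le\delta_n(\rho_n-u_n)\le\rho_n$. Using $(\eta_n-1)^+\le\eta_n^2/4$, we obtain

$$\begin{aligned}\delta\cdot\xi-\delta\cdot(\rho-u)&=\sum_nu_n\delta_n\eta_n+\sum_n\delta_n(\rho_n-u_n)(\eta_n-1)\\&\le\sum_k\mathbb E[\delta_{I_k}\eta_{I_k}]+X^2/4.\end{aligned}\tag{13}$$

Fix $k$, and condition on the weights $\omega$ outside column $k$. Let $x^0$ be the best matching on the other arms, and let $A$ be its set of agents. Let $\theta_{n,k}$ be the probability that $w_{n,k}$ is among the $K$ largest entries of column $k$. Thus $\sum_n\theta_{n,k}\le K$. We claim that

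$$q_n(\omega):=\Pr(I_k=n\mid\omega)\le\theta_{n,k},\qquad\Pr(n\in A)\le u_n.\tag{14}$$

For the first claim, suppose that $K$ agents have larger entries in column $k$ than its winner. One of them is unmatched and could replace the winner, a contradiction. The claim follows because column $k$ is independent of $\omega$.

For the second claim, consider the symmetric difference of $x^0$ and $x^*$. A component avoiding $k$ could be switched in either matching, contradicting uniqueness. The difference is therefore empty or a single path that starts at $k$ with an edge of $x^*$. Every agent on this path is entered by an edge of $x^*$. So every agent in $A$ is matched in $x^*$.

By (14), winners in $A$ contribute at most $\sum_nu_n\theta_{n,k}|\eta_n|$ to $\mathbb E[\delta_{I_k}\eta_{I_k}]$.

**Step II:** We bound inversions among the other winners. Let $o_n\ge0$ be the decrease in the optimal value on the other arms when agent $n$ is removed. Then $o_n=0$ for $n\notin A$. Arm $k$ goes to the maximizer of $w_{n,k}-o_n$, provided the maximum is positive. If that agent is outside $A$, the rest of $x^*$ equals $x^0$.

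Let $\mu_n$ be the law of $w_{n,k}$, and put $P_i(\ell)=\Pr(w_{i,k}-o_i<\ell\mid\omega)$. By independence, the conditional law of the winner and its weight, restricted to winners outside $A$, is

$$\nu(n,d\ell)=\mathbb I\{n\notin A,\ \ell>0\}\,\mu_n(d\ell)\prod_{i\ne n}P_i(\ell).$$

Integrals against $\nu$ include the sum over $n$. Put $Y(n,\ell)=\ell-\delta_n\in[-1,2]$, and define

$$\mathrm{Inv}=\iint\mathbb I\{\ell'<\ell\}\big(Y(n',\ell')-Y(n,\ell)\big)^+\,\nu(n,d\ell)\,\nu(n',d\ell').$$

Pairs with $n=n'$ contribute zero. For distinct $n,n'\notin A$ and $0<\ell'<\ell$,

$$\nu(n,d\ell)\,\nu(n',d\ell')\le\mu_n(d\ell)\,\mu_{n'}(d\ell')\prod_{i\ne n,n'}P_i(\ell').$$

The right side is the conditional probability that, in a single slot, $n$ ranks first for arm $k$ with weight $\ell$ and $n'$ ranks second with weight $\ell'$. These events are disjoint for different ordered pairs. On each of them $n'$ is unmatched, and replacing $n$ by $n'$ shows that $\Delta(\delta)\ge(Y(n',\ell')-Y(n,\ell))^+$. Hence

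$$\mathbb E_\omega\mathrm{Inv}\le\bar\Delta(\delta).\tag{15}$$

**Step III:** We replace $Y$ by thresholds. The weight $\ell$ has no atoms under $\nu$. By continuity, for each $y\in[-1,2]$ there is $z_y\in[0,1]$ such that

$$\nu(Y>y,\ \ell\le z_y)=\nu(Y\le y,\ \ell>z_y)=:e_y.$$

A point $(n',\ell')$ of the first set and a point $(n,\ell)$ of the second satisfy $\ell'<\ell$ and $Y(n,\ell)\le y<Y(n',\ell')$. Integrating over $y$ gives

$$\int_{-1}^2e_y^2\,dy\le\mathrm{Inv}.\tag{16}$$

The indicators $\mathbb I\{Y>y\}$ and $\mathbb I\{\ell>z_y\}$ differ on a set $E_y$ of mass $2e_y$. Define

$$H(z)=\int\mathbb I\{\ell>z\}\,\eta_n\,d\nu,\qquad H^*=\sup_{z\in[0,1]}|H(z)|,\qquad\chi^2=\int\eta_n^2\,d\nu.$$

None of these depends on $\delta$. From the identity

$$\delta_n=\ell-Y=\int_0^1\mathbb I\{\ell>z\}\,dz+1-\int_{-1}^2\mathbb I\{Y>y\}\,dy,$$

we obtain

$$\int\delta_n\eta_n\,d\nu\le5H^*+\int_{-1}^2\int_{E_y}|\eta_n|\,d\nu\,dy.$$

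The inner integral is at most $\min\{\chi\sqrt{2e_y},\,2\|\eta\|_\infty e_y\}$. Hölder's inequality and (16) give

$$\int\delta_n\eta_n\,d\nu\le5H^*+C\min\big\{\chi\,\mathrm{Inv}^{1/4},\ \|\eta\|_\infty\mathrm{Inv}^{1/2}\big\}.\tag{17}$$

**Step IV:** We average (17) over $\omega$ and sum over $k$, writing subscripts $k$ where needed. Note that $\sum_k\mathbb E_\omega\chi_k^2\le\sum_nu_n\eta_n^2\le X^2$. By (13), (15) and the Cauchy–Schwarz and Jensen inequalities,

$$\delta\cdot\xi-\delta\cdot(\rho-u)\le\Lambda+\frac{X^2}4+C\min\big\{X\sqrt K\,\bar\Delta(\delta)^{1/4},\ K\|\eta\|_\infty\bar\Delta(\delta)^{1/2}\big\},$$

where

$$\Lambda=\sum_k\Big(5\,\mathbb E_\omega H_k^*+\sum_nu_n\theta_{n,k}|\eta_n|\Big).$$

Subtract $\frac12\bar\Delta(\delta)$ and maximize over the value of $\bar\Delta(\delta)\ge0$. This yields

$$\Gamma(\xi)\le\Lambda+X^2/4+C\min\big\{(KX^2)^{2/3},\ K^2\|\eta\|_\infty^2\big\}.\tag{18}$$

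**Step V:** We take expectations over $\xi$. Lemma 3(a) gives $\mathbb EX^2\le CN/m$. Since $u_n\le\min(1,\rho_n)$, it also gives $u_n\mathbb E|\eta_n|\le C/\sqrt m$. So the second part of $\Lambda$ has mean at most $CK^2/\sqrt m$.

For the first part, fix $k$ and $\omega$. Write $\|a\|_\rho^2=\sum_n\rho_na_n^2$. We have $H(z)=a(z)\cdot\xi$, where $a_n(z)=\nu(n,(z,1])/\rho_n$. Each coordinate of $a$ is continuous and nonincreasing, and vanishes at $z=1$. With $\psi(z)=\|a(z)\|_\rho^2$, it follows that

$$\|a(z)-a(z')\|_\rho^2\le|\psi(z)-\psi(z')|.$$

Choose nested partitions of $[0,1]$ such that $\psi$ drops by $2^{-j}\psi(0)$ on each of the $2^j$ intervals at level $j$. Summing fourth moments with Lemma 3(b), the largest absolute increment of $H$ at level $j$ has mean at most $C2^{j/4}\sqrt{2^{-j}K\psi(0)/m}$. Summing over $j\ge0$ and using continuity gives

$$\mathbb E_\xi H^*\le C\sqrt{K\psi(0)/m}.$$

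By (14) and $\mathbb E_\omega q_n\le u_n\le\rho_n$,

$$\mathbb E_\omega\psi(0)\le\sum_{n:\rho_n>0}\frac{\mathbb E_\omega q_n^2}{\rho_n}\le\sum_n\theta_{n,k}\le K.$$

Therefore $\mathbb E\Lambda\le CK^2/\sqrt m$. Taking expectations in (18) and applying Jensen's inequality proves the lemma. $\square$

## Appendix E: Lemma 3 and Lemma 4

We use two standard facts about a martingale with differences $d_s$ and maximal absolute partial sum $S_{\max}$.

- The Burkholder–Davis–Gundy inequality [19] gives $\|S_{\max}\|_{L^4}\le C\|\sum_sd_s^2\|_{L^2}^{1/2}$.
- If $|d_s|\le1$ and the conditional variances sum to at most $v$, Freedman's inequality [20] gives $\Pr(S_{\max}\ge y)\le2\exp(-y^2/(2v+2y))$.

A sum over any interval has absolute value at most $2S_{\max}$.

**Lemma 3.** *Every $(m,\rho)$-noise has the following properties.*

*(a) $\mathbb E\xi_n^2\le C\rho_n/m$ and $\mathbb E\|\xi\|_1\le C\sqrt{NK/m}$.*

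*(b) For each fixed $a\in\mathbb R^N$, $\|a\cdot\xi\|_{L^4}\le C\sqrt{K/m}\,\|a\|_\rho$.*

*(c) If $m,N\le T$, then with probability at least $1-T^{-3}$, all $n$ satisfy $|\xi_n|\le C\ln T\sqrt{\rho_n/m}$. If also every positive $\rho_n$ is at least $\rho_0\in(0,1]$, then $\mathbb E\|\eta\|_\infty^2\le C\ln^2T/(m\rho_0)$.*

**Proof of Lemma 3.** Coordinates with $m\rho_n<1$ vanish, so we consider only those with $m\rho_n\ge1$.

For (a), Doob's inequality gives $\mathbb E\xi_n^2\le16m^{-2}\sum_s\mathbb Ef_n^s$. The first claim follows from $\mathbb Ef^s_n\le\rho_n$. The second follows from $\sum_nf_n^s\le K$ and the Cauchy–Schwarz inequality.

For (b), put $d_s=a\cdot(f^s-\bar f^s)$. The Cauchy–Schwarz inequality gives

$$\sum_sd_s^2\le2K\sum_na_n^2\Big(\sum_sf_n^s+m\rho_n\Big).$$

Moreover, $\|\sum_sf_n^s\|_{L^2}\le m\rho_n+\sqrt{m\rho_n}\le2m\rho_n$. Hence $\|\sum_sd_s^2\|_{L^2}\le6Km\|a\|_\rho^2$, and the Burkholder–Davis–Gundy inequality applies.

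For (c), use Freedman's inequality with $v=m\rho_n\ge1$ and $y=C\sqrt v\ln T$. Each coordinate fails with probability at most $T^{-4}$. Since always $|\eta_n|\le1/\rho_n\le m$, the failure event adds at most $m^2T^{-3}\le1/m$ to $\mathbb E\|\eta\|_\infty^2$. $\square$

**Lemma 4.** *For each arm $k$, $\mathbb E\max_j(\bar r_k-U_{k,j})^+\le C/\sqrt T$. Moreover, the sum of $(\hat r_k-\bar r_k)^+$ over the pulls of arm $k$ has mean at most $C\sqrt T$.*

**Proof of Lemma 4.** Extend the observations of arm $k$ by independent draws to an infinite i.i.d. sequence, so that every $U_{k,j}$ is defined.

We have $\ln(1/\gamma_J)\in(2/3,1]$, and $\ln(1/\gamma_j)$ grows by a factor $3/2$ each time $j$ decreases by one. Therefore

$$\sum_j\gamma_j^{1/6}\big(1+\sqrt{\ln(1/\gamma_j)}\big)\le C.\tag{19}$$

Integrating Hoeffding's inequality gives

$$\mathbb E(\bar r_k-U_{k,j})^+\le\gamma_j^2/\sqrt{h_j}\le\gamma_j^{3/2}/\sqrt T.$$

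Summing over $j$ and using (19) proves the first claim.

For the second claim, the first pull contributes at most 1. For $j<J$, the index $U_{k,j}$ is used on at most $h_{j+1}\le2T\gamma_j^{2/3}$ pulls. The last index is used on at most $T\le2T\gamma_J^{2/3}$ pulls. Finally,

$$\mathbb E(U_{k,j}-\bar r_k)^+\le\frac{1+\sqrt{\ln(1/\gamma_j)}}{\sqrt{T\gamma_j}}.$$

Multiplying these bounds and using (19) proves the second claim. $\square$

## References

[1] Z. Wang, L. Gao and J. Huang, "Socially-optimal mechanism design for incentivized online learning," *IEEE INFOCOM*, 2022, arXiv:2112.14338, and its online technical report.

[2] T. Kesselheim, K. Radke, A. Tönnis and B. Vöcking, "Primal beats dual on online packing LPs in the random-order model," *STOC*, 2014.

[3] R. Kleinberg, "A multiple-choice secretary algorithm with applications to online auctions," *SODA*, 2005.

[4] S. Agrawal, Z. Wang and Y. Ye, "A dynamic near-optimal algorithm for online linear programming," *Operations Research*, 2014.

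[5] A. Badanidiyuru, R. Kleinberg and A. Slivkins, "Bandits with knapsacks," *Journal of the ACM*, 2018.

[6] K. A. Sankararaman and A. Slivkins, "Combinatorial semi-bandits with knapsacks," *AISTATS*, 2018.

[7] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," 2024.

[8] M. Li and J. Zhang, "A first-order learning algorithm for online resource allocation with constant regret," arXiv:2609.05895, 2026.

[9] A. Ben Yahmed, "Improved regret bounds for stochastic contextual bandits with general constraints," arXiv:2612.35010, 2026.

[10] S. Yin, S. Agrawal and A. Zeevi, "Online allocation and learning in the presence of strategic agents," *NeurIPS*, 2022.

[11] Y. Dai, N. Golrezaei and P. Jaillet, "Efficiency, feasibility, and incentive-awareness in constrained online resource allocation," arXiv:2507.09473.

[12] B. Jin, T. Kesselheim, W. Ma and S. Singla, "Sample complexity of posted pricing for a single item," *NeurIPS*, 2024.

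[13] S. Jasin and S. Kumar, "A re-solving heuristic with bounded revenue loss for network revenue management with customer choice," *Mathematics of Operations Research*, 2012.

[14] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[15] N. Cesa-Bianchi, O. Dekel and O. Shamir, "Online learning with switching costs and other adaptive adversaries," *NeurIPS*, 2013.

[16] K. C. Border, "Implementation of reduced form auctions: A geometric approach," *Econometrica*, 1991.

[17] P. Diaconis and R. L. Graham, "Spearman's footrule as a measure of disarray," *Journal of the Royal Statistical Society B*, 1977.

[18] P. L. Bartlett, O. Bousquet and S. Mendelson, "Local Rademacher complexities," *Annals of Statistics*, 2005.

[19] D. L. Burkholder, "Distribution function inequalities for martingales," *Annals of Probability*, 1973.

[20] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.
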